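# THE REGION OF LOCAL CONVERGENCE OF THE COLEMAN–CONN METHOD FOR AN ARBITRARY POSITIVE DEFINITE INITIAL MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coleman and Conn proved that their projected quasi-Newton method for equality constrained problems converges 2-step Q-superlinearly when the starting point is near a regular minimizer and the initial matrix $B_0$ is near the projected Hessian. We remove the second hypothesis, keeping their smoothness assumptions and their unit-step algorithm. For every symmetric positive definite $B_0$ we give a radius of convergence in terms of its eigenvalues, up to a constant that depends on the problem. With the BFGS update, one neighborhood serves all $B_0\succeq I$. For $B_0=\beta I$ and $m$ degrees of freedom, the radius as $\beta\to0$ is of order $\beta^m$ for BFGS and $\beta^{(m+1)/2}$ for DFP, and examples show that neither order can be improved. For large $B_0$ the DFP radius contains the factor $\|B_0\|^{-1/2}$. An example with a Lipschitz continuous, rotating null space basis shows that this factor is best possible when $m\ge2$.

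## 1. Introduction

Local convergence theorems for quasi-Newton methods usually ask for a good starting point and a good starting matrix. The second demand is awkward. These methods are used when second derivatives are unavailable, and the starting matrix is often just a multiple of the identity.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0,\qquad f:R^n\to R,\quad c:R^n\to R^t, \tag{1.1}$$

and put $m=n-t\ge1$. The method of Coleman and Conn [1982] takes unit steps and maintains, by the DFP or BFGS formula, an $m$ by $m$ approximation $B_k$ to the projected Hessian $H_*$ of the Lagrangian. They assume Lipschitz continuous Hessians, independent constraint gradients, second-order sufficiency at $x^*$, and a Lipschitz continuous null space basis. Their main result, Theorem 3.15, gives 2-step Q-superlinear convergence if both $\|x^0-x^*\|$ and $\|B_0-H_*\|$ are small.

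Nocedal and Overton [1985] obtained results of the same kind for related updates. Byrd [1985] and Yuan [1985] showed that projected Hessian methods need not be 1-step Q-superlinear, and Byrd [1990] obtained a 1-step rate for the intermediate points of the Coleman–Conn iteration. Byrd and Nocedal [1991] allow any positive definite $B_0$, but for the BFGS update combined with a line search on a merit function. The global rates of Jin and Yu [2026], for linear constraints, also rest on a line search.

For unit steps, the strongest results known to us concern unconstrained problems. Jin and Mokhtari [2023] keep the hypothesis that $B_0$ is close to the Hessian. Rodomanov and Nesterov [2021] allow $B_0$ to overestimate the Hessian by a factor of up to $\kappa$. Their region of convergence has size of order $\max\{1/\kappa,\,1/(n\log2\kappa)\}$ for BFGS and $1/\kappa$ for DFP. Both regions shrink to a point as $\kappa$ grows.

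Let $B_0$ have eigenvalues $0<b_1\le\dots\le b_m$, and define

$$R(B_0)=\prod_{i=1}^m\min\{1,b_i\}\quad\text{(BFGS)},\qquad R(B_0)=\left[\frac{\min\{1,b_1\}}{\max\{1,b_m\}}\prod_{i=1}^m\min\{1,b_i\}\right]^{1/2}\quad\text{(DFP)}. \tag{1.2}$$

Under the assumptions of Coleman and Conn on the problem, we prove that their algorithm converges 2-step Q-superlinearly whenever

$$\|x^0-x^*\|\le\epsilon_0R(B_0),$$

where $\epsilon_0>0$ **does not depend on $B_0$**. Since $R$ is bounded away from zero near $H_*$, this contains their theorem. In the setting of Rodomanov and Nesterov, the proof gives a region independent of $\kappa$ for BFGS and of size $\kappa^{-1/2}$ for DFP, with constants depending only on the dimension.

The classical proof bounds the deterioration of $B_k$ by $\sum\|x^k-x^*\|$. This cannot give our result, because a large $B_0$ may cause arbitrarily many iterations with almost no progress. We bound the length of the path instead. The main ingredients are a product of a truncated determinant and a gradient norm which never increases on a quadratic, and an inequality which charges a BFGS step to the square roots of the eigenvalues of $B_k^{-1}$. The device of measuring $B_k$ against the current averaged Hessian is taken from Rodomanov and Nesterov [2021]. Potentials built from traces and determinants are a standard tool (Byrd and Nocedal [1989]).

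In section 2 we give sufficient conditions for a perturbed secant process to have finite length. In section 3 we verify them for the algorithm and prove the main theorem. Section 4 contains the examples, and section 5 lists what remains open.

## 2. Sufficient Conditions for Finite Length

### Definitions and Assumptions

The matrices $A$ and $B$ are symmetric positive definite of order $m$, and $\|\cdot\|$ is the 2-norm. The positive part of a number or a symmetric matrix $Y$ is $(Y)^+$. The letter $K$ denotes positive constants that may change from line to line. In this section they depend only on $m$ and, once it is introduced, on $K_0$. The two updates are

$$B_+=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}\quad\text{(DFP)},\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}\quad\text{(BFGS)}, \tag{2.1}$$

with $B_+=B$ if $s=0$. One of the two is used throughout a run.

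A **state** is a triple $(B,g;A)$. The **model step** takes $s=-B^{-1}g$ and $y=As$ and produces the state $(B_+,g+y;A)$. A subscript $+$ marks quantities after this step. Replacing $(B,g;A)$ by $(A^{-1/2}BA^{-1/2},A^{-1/2}g;I)$ commutes with the model step. **Every function of a state is defined after this normalization.**

Thus let $A=I$ and $g\ne0$, and put

$$d=B^{-1}g,\qquad\sigma=\|d\|,\qquad u=d/\sigma,\qquad P=I-uu^T,\qquad a=g^Td.$$

The model step becomes

$$g_+=g-d,\qquad X_+=PXP+uu^T,\qquad\text{where } X=B\ \text{(DFP)},\quad X=B^{-1}\ \text{(BFGS)}. \tag{2.2}$$

The eigenvalues of $X_+$ are $1$ and those of the compression $X'$ of $X$ to $u^\perp$. The latter interlace the eigenvalues of $X$. For any nonsingular symmetric $X$,

$$\det X'=(u^TX^{-1}u)\det X. \tag{2.3}$$

Let $\beta_1\le\dots\le\beta_m$ be the eigenvalues of $B$, and define

$$\Gamma=\prod\max\{1,\beta_i^{-1}\},\qquad\kappa=\max\{1,\beta_m\},$$

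$$S=\sum(1-\beta_i^{-1/2})^+,\qquad T=\sum(\beta_i-1)^+,\qquad\Theta=\sum(1-\beta_i)^+.$$

By interlacing, **a model step increases none of these, nor $\max\{1,\beta_1^{-1}\}$.** This monotonicity of the eigenvalues goes back to Fletcher [1970]. We also use

$$p=u^T(I-B)^+u,\qquad r=u^T(B-I)^+u,\qquad\rho=a/\sigma^2=1-p+r,\qquad b=[g^T(B+I)^{-1}g]^{1/2}.$$

Finally, two weights $w,\zeta$ and a norm $E$ of $g$ are defined as follows.

| | $w$ | $\zeta$ | $E$ |
|---|---|---|---|
| BFGS | $\Gamma$ | $1$ | $\Gamma\,\lVert g\rVert$ |
| DFP | $\Gamma^{1/2}$ | $\max\{1,\beta_1^{-1}\}^{1/2}$ | $[\Gamma\max\{\lVert g\rVert^2,\ g^TB^{-1}g\}]^{1/2}$ |

With $\Lambda=\zeta w$, both cases satisfy

$$1\le\zeta\le w,\qquad w\|g\|\le E\le\Lambda\|g\|. \tag{2.4}$$

If $g=0$ the model step changes nothing, and (2.5) and (2.9) below hold trivially. The first lemma limits the overshoot caused by small eigenvalues.

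**Lemma 2.1**

For both updates, $\Gamma_+\le(1-p)\Gamma$, and

$$E_+\le E,\qquad w_+\sigma\le E. \tag{2.5}$$

*Proof:* Let $G=[I-(I-B)^+]^{-1}$, so that $G\succeq B^{-1}$, $G\succeq I$ and $\det G=\Gamma$. The inverse of a compression of $B$ is at most the compression of $B^{-1}$. Hence, for both updates,

$$B_+^{-1}\preceq PB^{-1}P+uu^T\preceq PGP+uu^T.$$

The last matrix is at least $I$, so its determinant bounds $\Gamma_+$. By (2.3), $\Gamma_+\le(1-p)\Gamma\le\min\{1,\rho\}\Gamma$. Since $\rho\sigma\le\|g\|$ and $\rho\sigma^2=a$, this gives $w_+\sigma\le E$ in both cases.

Next, $\|g_+\|^2=\|g\|^2+(1-2\rho)\sigma^2$. If $\rho\ge1/2$, then $\|g_+\|\le\|g\|$. Otherwise $\sigma\le\|g\|/\rho$ gives $\|g_+\|\le(1-\rho)\|g\|/\rho$. This proves $E_+\le E$ for BFGS.

For DFP, write $g_+=z+(\rho-1)\sigma u$ with $z=Pg$. We have

$$z^T(B')^{-1}z=\max_{v\perp u}(2v^Tg-v^TBv)\le a,$$

and so $a_+\le(\rho^2-\rho+1)\sigma^2$. If $\rho\ge1$, then $a_+\le\rho^2\sigma^2\le\|g\|^2$ and $\|g_+\|\le\|g\|$. If $\rho<1$, then $a_+\le a/\rho$ and $\|g_+\|^2\le\|g\|^2+(1/\rho-1)a$. Thus $\max\{\|g\|^2,a\}$ grows by at most the factor $1/\min\{1,\rho\}$, and $E_+\le E$. □

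The next lemma compares consecutive steps.

**Lemma 2.2**

If $p\le1/4$, then $\sigma\le2b$ and $b_+^2\le3(1+r)(r+p)\sigma^2$.

*Proof:* From $\beta^2/(\beta+1)\ge\frac12\min\{\beta,1\}^2$ and Jensen's inequality, $b^2\ge\frac12(1-p)^2\sigma^2\ge\sigma^2/4$.

Let $z=Pg$ and $q=z^T(B'+I)^{-1}z$. Since $v^Tg=v^T(B-I)d$ for $v\perp u$,

$$q=\max_{v\perp u}\,[2v^T(B-I)d-v^T(B+I)v]\le d^T(B-I)^2(B+I)^{-1}d\le(r+p)\sigma^2.$$

The Schur complement of $B'+I$ in $B+I$ is

$$\rho+1-q/\sigma^2=\frac1{u^T(B+I)^{-1}u}\ge\frac2{1+p},$$

because $2/(\beta+1)\le1+(1-\beta)^+$. Therefore $a-q\ge\sigma^2/2$.

On $u^\perp$, the matrix $B_+$ equals $B'$ for DFP and $B'-zz^T/a$ for BFGS. Hence $z^T(B_+ +I)^{-1}z$ equals $q$ for DFP and, by the Sherman–Morrison formula, $qa/(a-q)$ for BFGS. Both are at most $2(1+r)(r+p)\sigma^2$. The component of $g_+$ along $u$ contributes $(r-p)^2\sigma^2/2$ to $b_+^2$, and $(r-p)^2\le(1+r)(r+p)$. □

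When $r$ is not small, the large eigenvalues must decrease. The two updates differ in how much.

**Lemma 2.3**

Let $\eta=1/100$. For BFGS, if $r\ge\eta$ then

$$r\sigma\log(1+\eta/2)\le\|g\|(S-S_+).$$

For DFP, $T-T_+\ge r$ and $\Theta-\Theta_+\ge p$.

*Proof:* For BFGS, let $G=[I+(B-I)^+]^{-1}$ and $\tilde G=PGP+uu^T$, with increasingly ordered eigenvalues $\mu_i$ and $\tilde\mu_i$. Since $G\preceq I$, interlacing gives $\mu_i\le\tilde\mu_i\le1$. Since $\tilde G\preceq B_+^{-1}$,

$$S-S_+\ge\sum\big(\sqrt{\tilde\mu_i}-\sqrt{\mu_i}\big).$$

Take $\tau=(r\sigma/\|g\|)^2$. By (2.3),

$$\prod\frac{\tilde\mu_i+\tau}{\mu_i+\tau}=(1+\tau)\,u^T(G+\tau I)^{-1}u=1+u^T(B-I)^+(I+\tau B)^{-1}u.$$

Now $u^T(B-I)^+(I+\tau B)u\le r+\tau\|Bu\|^2=r+r^2$. By the Cauchy–Schwarz inequality, the product above is therefore at least $1+r^2/(r+r^2)\ge1+\eta/2$. The derivative of $\log(\xi^2+\tau)$ with respect to $\xi$ is at most $\tau^{-1/2}$, so

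$$\log(1+\eta/2)\le\tau^{-1/2}\sum\big(\sqrt{\tilde\mu_i}-\sqrt{\mu_i}\big).$$

This proves the first assertion.

For DFP, $B_+-I=P(B-I)P\preceq P(B-I)^+P$. The last matrix is positive semidefinite with trace $T-r$, so $T_+\le T-r$. The same argument applied to $I-B$ gives $\Theta_+\le\Theta-p$. □

We now combine these bounds. Fix $\bar E>0$ and $\bar\kappa\ge1$, and call a state **admissible** if $E\le\bar E$ and $\kappa\le\bar\kappa$. Put

$$\chi=1\quad\text{(BFGS)},\qquad\chi=\bar\kappa^{1/2}\quad\text{(DFP)}, \tag{2.6}$$

and define

$$\Phi=4b+K_1\bar E\,(S+1-1/\Gamma)\qquad\text{(BFGS)}, \tag{2.7}$$

$$\Phi=4\zeta b+K_1\chi\Big(\frac{\bar E\,T}{\bar\kappa}+\frac{\zeta^2\|g\|^2}{\bar E}+\frac{2\bar E\,\Theta}{\eta}\Big)\qquad\text{(DFP)}. \tag{2.8}$$

**Lemma 2.4**

There is an absolute constant $K_1$ such that every admissible state satisfies $0\le\Phi\le K\chi\bar E$ and

$$\zeta_+\sigma\le\Phi-\Phi_+. \tag{2.9}$$

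*Proof:* The bound on $\Phi$ follows from $b\le\|g\|$, (2.4), and $S,\Theta,T/\bar\kappa\le m$. For (2.9), note first that

$$\|g\|^2-\|g_+\|^2=(1+2r-2p)\sigma^2\ge r\sigma^2\qquad\text{if } p<\eta. \tag{2.10}$$

So when $p<\eta$, no term in the parentheses of (2.7) or (2.8) increases. There are three cases.

*Case 1: $p<\eta$ and $r<\eta$.* Lemma 2.2 gives $\sigma\le2b$ and $b_+^2\le12(1.01)(0.02)b^2\le b^2/4$. Thus $\sigma+4b_+\le4b$, and (2.9) follows.

*Case 2: $p<\eta\le r$.* Lemma 2.2 bounds $\sigma+4b_+$ by an absolute multiple of $r\sigma$. For BFGS, apply Lemma 2.3 and $\|g\|\le\bar E$. For DFP, Lemma 2.3 and (2.10) give

$$\zeta_+r\sigma\le\frac{\bar Er}{\chi}+\frac{\chi\zeta_+^2r\sigma^2}{\bar E}\le\chi\Big(\frac{\bar E(T-T_+)}{\bar\kappa}+\frac{\zeta^2\|g\|^2-\zeta_+^2\|g_+\|^2}{\bar E}\Big).$$

For both updates, (2.9) holds if $K_1$ is large.

*Case 3: $p\ge\eta$.* By (2.4) and (2.5), $\sigma+4b_+\le5\bar E/w_+$. For BFGS, Lemma 2.1 gives $1/\Gamma_+-1/\Gamma\ge\eta/\Gamma_+$, so $K_1\ge5/\eta$ suffices. For DFP, the middle term in the parentheses of (2.8) increases by at most $\bar E$, while the last decreases by at least $2\bar E$. Since $\zeta_+\le w_+$, any $K_1\ge5$ suffices. □

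The last lemma describes the effect of leaving the quadratic model.

**Lemma 2.5**

(a) Replace $A$ by $\tilde A$, where $e^{-\omega}A\preceq\tilde A\preceq e^\omega A$. Then each of $\beta_i,\kappa,w,\zeta,\Lambda,E,\sigma,b$ and the normalized $\|g\|$ changes by a factor between $e^{-K\omega}$ and $e^{K\omega}$. If both states are admissible, $\Phi$ changes by at most $K\chi\bar E\omega$.

(b) Add to $g$ a vector whose normalized length is $\delta$. Then $E$ changes by at most $\Lambda\delta$. If both states are admissible, $\Phi$ changes by at most $K\chi\Lambda\delta$.

*Proof:* In (a), each $\log\beta_i$ changes by at most $\omega$, by the minimax principle. Before normalization, the quantities $\|g\|^2$, $b^2$, $\sigma^2$ and $a$ are $g^TA^{-1}g$, $g^T(B+A)^{-1}g$, $s^TAs$ and $g^TB^{-1}g$. This gives the first assertion. The functions $S$, $\Theta$, $1/\Gamma$ and $T/\bar\kappa$ are Lipschitz in the $\log\beta_i$, with constant $K$, on the set where $\beta_m\le\bar\kappa$. The terms $\zeta b$ and $\zeta^2\|g\|^2/\bar E$ are at most $\bar E$ and change by a factor of at most $e^{K\omega}$. This gives the second assertion.

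In (b), use (2.4), the triangle inequality for the norms $E$, $b$ and $\|g\|$, and $\zeta\|g\|\le\bar E$. □

Now consider a process which starts from $B_0$, $A_{-1}$, $g_0$ and a scalar $\nu_0\ge0$. Iteration $k$ forms $s_k=-B_k^{-1}g_k$. If it can be completed, it supplies a symmetric positive definite $A_k$, a vector $g_{k+1}$ and a scalar $\nu_{k+1}\ge0$, and it obtains $B_{k+1}$ from (2.1) with $y_k=A_ks_k$. In section 3, $\nu_k$ will be the constraint violation.

A subscript $k$ on a function of a state refers to $(B_k,g_k;A_{k-1})$. In particular $\sigma_k=\|A_{k-1}^{1/2}s_k\|$. Put

$$\gamma_k=\|A_{k-1}^{-1/2}g_k\|,\qquad\delta_k=\|A_k^{-1/2}(g_{k+1}-g_k-y_k)\|,\qquad\ell_k=\sigma_k+\nu_k,\qquad\ell_{-1}=0.$$

**Condition (P).** There is a constant $K_0\ge1$ with the following property. If iteration $k$ is reached and $\ell_0+\dots+\ell_k\le1/K_0$, then it can be completed, and

$$e^{-\omega_k}A_{k-1}\preceq A_k\preceq e^{\omega_k}A_{k-1},\qquad\omega_k=K_0(\ell_{k-1}+\ell_k), \tag{2.11}$$

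$$\delta_k\le K_0[\nu_k+\sigma_k(\sigma_k+\gamma_k)],\qquad\nu_{k+1}\le K_0\ell_k^2. \tag{2.12}$$

**Theorem 2.6**

Assume (P). Let $\mathcal E=\Lambda_0(\gamma_0+\nu_0)$, and define $\chi$ by (2.6) with $\bar\kappa=2\kappa_0$. There are positive constants $\epsilon$ and $K_2$, depending only on $m$ and $K_0$, such that if $\chi\mathcal E\le\epsilon$, then every iteration is completed and

$$\sum_{k\ge0}\ell_k\le K_2\chi\mathcal E\le1/K_0. \tag{2.13}$$

Moreover, $\gamma_k\to0$, $\sigma_k=O(\gamma_k)$, and

$$\gamma_{k+1}\le\theta_k\gamma_k+K_0\nu_k\qquad\text{with }\theta_k\to0. \tag{2.14}$$

The constant in $O(\gamma_k)$ and the sequence $\theta_k$ may depend on the run.

*Proof:* The case $\mathcal E=0$ is trivial. Part 1 proves (2.13), and Part 2 proves the remaining assertions.

*Part 1.* Put $\bar E=K_3\mathcal E$ and $L=K_2\chi\mathcal E$. We shall choose $K_3\ge2$ first, then $K_2$, and then $\epsilon$. Thus $\bar E$ and $L$ can be made as small as we wish. The constants $K$ do not depend on these choices.

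Let $N_j=\zeta_{j+1}\sigma_j+\Lambda_j\nu_j$, so that $N_j\ge\ell_j$. We prove by induction on $k$ that iteration $k$ is reached and that

$$\sum_{j<k}N_j\le L,\qquad E_j\le\bar E/2\ \text{ and }\ \Lambda_j\nu_j\le\mathcal E\quad(j\le k). \tag{2.15}$$

For $k=0$ this follows from (2.4). Assume it for $k$. By (2.5), $\sigma_k\le E_k$, so $\ell_0+\dots+\ell_k\le L+\bar E\le1/K_0$. Hence iteration $k$ is completed. For small $\epsilon$ we have $\sum_{j\le k}\omega_j\le1$, and the product of the factors $e^{K\omega_j}$, $j\le k$, from Lemma 2.5(a) is at most $2$.

Iteration $j\le k$ consists of three moves: replace $A_{j-1}$ by $A_j$, take a model step, and perturb $g$ by a vector of normalized length $\delta_j$. It follows that $\kappa\le\bar\kappa$ throughout, and that the states before and after each model step are admissible. By (2.4) and (2.5),

$$\Lambda_{j+1}\le2\Lambda_j,\qquad w_{j+1}\sigma_j\le2\bar E,\qquad w_{j+1}\gamma_j\le\bar E.$$

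In particular $N_k\le3\bar E$. Multiplying (2.12) by $\Lambda_{j+1}=\zeta_{j+1}w_{j+1}$ gives

$$\Lambda_{j+1}\delta_j\le K(\Lambda_j\nu_j+\bar EN_j),\qquad\Lambda_{j+1}\nu_{j+1}\le K_0(\zeta_{j+1}\ell_j)(w_{j+1}\ell_j)\le K\bar EN_j.$$

Now $\bar E\sum_{j\le k}N_j\le K_3(L+3\bar E)\mathcal E$, which is an arbitrarily small multiple of $\mathcal E$. Therefore

$$\sum_{j=1}^{k+1}\Lambda_j\nu_j\le\mathcal E,\qquad\sum_{j\le k}\Lambda_{j+1}\delta_j\le K_4\mathcal E, \tag{2.16}$$

where $K_4$ does not depend on $K_2$ or $K_3$. Lemmas 2.1 and 2.5 give $E_{j+1}\le e^{K\omega_j}E_j+\Lambda_{j+1}\delta_j$, and hence $E_{k+1}\le2(1+K_4)\mathcal E$. Choose $K_3=4(1+K_4)$. Then $E_{k+1}\le\bar E/2$, and all states met so far are admissible.

Sum (2.9) over the model steps, and use Lemma 2.5 for the other moves. The result is

$$\sum_{j\le k}\zeta_{j+1}\sigma_j\le2\Big(\Phi_0+K\chi\bar E\sum_{j\le k}\omega_j+K\chi K_4\mathcal E\Big)\le K\chi\bar E.$$

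With (2.16), this gives $\sum_{j\le k}N_j\le(KK_3+2)\chi\mathcal E$. The choice $K_2=KK_3+2$ completes the induction.

*Part 2.* Here we follow Broyden, Dennis and Moré [1973] and Dennis and Moré [1974]. Since $\sum\omega_k<\infty$, the normalized eigenvalues remain in a compact subinterval of $(0,\infty)$, which depends on $B_0$. So $\sigma_k$ and $\gamma_k$ are comparable, and both tend to zero.

By (2.2), a model step with $g\ne0$ decreases the squared Frobenius norm $\|X-I\|_F^2$ by at least $\|(X-I)u\|^2$. Replacing $A_{k-1}$ by $A_k$ changes this quantity by $O(\omega_k)$. Hence the numbers $\|(X-I)u\|^2$ are summable over these steps. Since

$$g_+=\sigma(B-I)u=-\sigma B(B^{-1}-I)u,$$

both updates give $\|A_k^{-1/2}(g_k+y_k)\|=o(\gamma_k)$. Together with (2.12), this proves (2.14). □

## 3. The Algorithm and Its Region of Convergence

Let $C(x)$ be the $n$ by $t$ matrix of constraint gradients, and let $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. Derivatives of $\mathcal L$ are taken with respect to $x$. **We make the assumptions of Coleman and Conn on the problem.**

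(A1) Near $x^*$, the functions $f$ and $c$ have Lipschitz continuous second derivatives.

(A2) $c(x^*)=0$, $C(x^*)$ has rank $t$, and $\nabla f(x^*)=C(x^*)\lambda^*$.

(A3) Near $x^*$, $Z(x)$ is a Lipschitz continuous $n$ by $m$ matrix with $Z^TZ=I$ and $C^TZ=0$.

(A4) $H_*=Z(x^*)^T\nabla^2\mathcal L(x^*,\lambda^*)Z(x^*)$ is positive definite.

The case $t=0$ is allowed. Put $g(x)=Z(x)^T\nabla f(x)$ and $\lambda(x)=(C^TC)^{-1}C^T\nabla f(x)$. An index $k$ denotes evaluation at $x^k$. One iteration of the algorithm is

$$s_k=-B_k^{-1}g_k,\qquad h^k=Z_ks_k, \tag{3.1}$$

$$y_k=Z_k^T[\nabla\mathcal L(x^k+h^k,\lambda^k)-\nabla\mathcal L(x^k,\lambda^k)],\qquad B_{k+1}\text{ from (2.1)}, \tag{3.2}$$

$$v^k=-C_k(C_k^TC_k)^{-1}c(x^k+h^k),\qquad x^{k+1}=x^k+h^k+v^k. \tag{3.3}$$

This is algorithm (3.1)–(3.8) of Coleman and Conn. The proofs below also cover their variant with $c(x^k)$ in place of $c(x^k+h^k)$.

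Constants in this section depend only on $f$, $c$, $Z$ and $x^*$, unless we say otherwise. We write $\asymp$ for two-sided bounds with such constants, and $e_k=\|x^k-x^*\|$.

**Lemma 3.1**

Near $x^*$ we have $\|x-x^*\|\asymp\|g(x)\|+\|c(x)\|$.

*Proof:* Since $g(x)=Z(x)^T\nabla\mathcal L(x,\lambda^*)$, the pair $(g(x),c(x))$ differs by $O(\|x-x^*\|^2)$ from

$$\big(Z(x^*)^T\nabla^2\mathcal L(x^*,\lambda^*)(x-x^*),\ \ C(x^*)^T(x-x^*)\big).$$

This linear function of $x-x^*$ is injective by (A2) and (A4). □

To connect the algorithm with section 2, let $H(x,x')=Z(x)^T\nabla^2\mathcal L(x',\lambda(x))Z(x)$ and

$$A_{-1}=H(x^0,x^0),\qquad A_k=\int_0^1H(x^k,x^k+\tau h^k)\,d\tau,\qquad\nu_k=\|c(x^k)\|.$$

Then $y_k=A_ks_k$. Fix a small closed ball $D$ about $x^*$ on which (A1), (A3) and Lemma 3.1 hold and $C$ has rank $t$. Take it so small that $H$ is Lipschitz and uniformly positive definite on $D\times D$.

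**Lemma 3.2**

There is a constant $K_0$ such that (P) holds for every $B_0$ and every $x^0$ with $e_0\le1/K_0$. While $\ell_0+\dots+\ell_k\le1/K_0$, the iterates remain in $D$ and $\|x^{k+1}-x^k\|\le K\ell_k$.

*Proof:* As long as the points generated lie in $D$, we have $\sigma_k\asymp\|h^k\|$ and $\gamma_k\asymp\|g_k\|$. Since $C_k^Th^k=0$, we have $c(x^k+h^k)=c(x^k)+O(\sigma_k^2)$. Thus, for either form of $v^k$,

$$\|v^k\|\le K(\nu_k+\sigma_k^2),\qquad C_k^Tv^k=-c(x^k)+O(\sigma_k^2).$$

So $\|h^k\|+\|v^k\|\le K\ell_k$. By induction, $x^k+h^k$ and $x^{k+1}$ lie within $(1+K)/K_0$ of $x^*$, and hence in $D$ if $K_0$ is large. The Lipschitz continuity of $H$ gives (2.11). Taylor's theorem gives

$$c(x^{k+1})=c(x^k)+C_k^Tv^k+O(\ell_k^2)=O(\ell_k^2).$$

It remains to bound $\delta_k$. We have

$$g(x^k+h^k)-g_k-y_k=[Z(x^k+h^k)-Z_k]^T\nabla\mathcal L(x^k+h^k,\lambda^k).$$

Since $\nabla\mathcal L(x^k,\lambda^k)=Z_kg_k$, the right side is $O(\sigma_k(\gamma_k+\sigma_k))$. Also $g_{k+1}-g(x^k+h^k)=O(\|v^k\|)$. These estimates give (2.12). □

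We can now state the main result.

**Theorem 3.3**

Assume (A1)–(A4), and let $R$ be given by (1.2) for the update in use. There are positive constants $\epsilon_0$ and $K$, depending only on $f$, $c$, $Z$ and $x^*$, with the following property. For **every** symmetric positive definite $B_0$ and every $x^0$ satisfying

$$\|x^0-x^*\|\le\epsilon_0R(B_0),$$

algorithm (3.1)–(3.3) is well defined, the matrices $B_k$ are positive definite, and

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le K\,\frac{\|x^0-x^*\|}{R(B_0)}.$$

The iterates converge to $x^*$ at a 2-step Q-superlinear rate: $\|x^{k+1}-x^*\|=o(\|x^{k-1}-x^*\|)$.

*Proof:* Since $R\le1$, Lemma 3.2 applies if $\epsilon_0\le1/K_0$. By the minimax principle, the eigenvalues of $B_0$ relative to $A_{-1}$ are comparable to $b_1,\dots,b_m$. Hence $\chi\Lambda_0\le K/R(B_0)$. By Lemma 3.1, $\chi\mathcal E\le Ke_0/R(B_0)\le K\epsilon_0$. For small $\epsilon_0$, Theorem 2.6 and Lemma 3.2 show that the algorithm is well defined and give the bound on the length.

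By Lemma 3.1, $e_k\asymp\gamma_k+\nu_k\to0$. With constants that may now depend on $B_0$, we have $\ell_k=O(e_k)$, and so $\nu_{k+1}=O(e_k^2)$. Then (2.14) gives

$$e_{k+1}=o(e_k)+O(\nu_k).$$

Using $\nu_k=O(e_k)$, we obtain $e_{k+1}=O(e_k)$. Using $\nu_k=O(e_{k-1}^2)$, we then obtain $e_{k+1}=o(e_{k-1})$. □

Theorem 2.6 is affine invariant, so in the unconstrained case it also gives constants free of the conditioning of $f$. Let $f$ be twice continuously differentiable on $R^m$ with positive definite Hessian, and write $\|v\|_x^2=v^T\nabla^2f(x)v$. Following Rodomanov and Nesterov [2021], call $f$ strongly self-concordant with constant $M>0$ if

$$\nabla^2f(x')-\nabla^2f(x)\preceq M\|x'-x\|_z\nabla^2f(z')\qquad\text{for all }x,x',z,z'.$$

**Corollary 3.4**

Let $t=0$ and $Z=I$, and let $f$ be strongly self-concordant with constant $M$. Suppose that $\nabla^2f(x^0)\preceq B_0\preceq\kappa\nabla^2f(x^0)$, and put $\gamma_0=\|\nabla^2f(x^0)^{-1/2}\nabla f(x^0)\|$. There is $\epsilon_m>0$, depending only on $m$, such that the iterates converge Q-superlinearly to the minimizer if

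$$M\gamma_0\le\epsilon_m\quad\text{(BFGS)},\qquad M\gamma_0\le\epsilon_m\kappa^{-1/2}\quad\text{(DFP)}.$$

*Proof:* Multiplying $f$ and $B_0$ by $M^2$, we may assume $M=1$. Put $r_k=\|s_k\|_{x^k}$. Lemma 5.1 of Rodomanov and Nesterov [2021] states that

$$(1+r_k/2)^{-1}\nabla^2f(x)\preceq A_k\preceq(1+r_k/2)\nabla^2f(x)\qquad\text{for }x=x^k\text{ and }x=x^{k+1}.$$

Hence $r_0=\sigma_0$ and, while $\sum_{j\le k}\sigma_j\le1$, we have $r_k\le(1+r_{k-1}/2)^{1/2}\sigma_k\le2\sigma_k$. So (P) holds with $K_0=1$ and $\nu_k=\delta_k=0$. Also $\Lambda_0=1$ and $\kappa_0\le\kappa$.

By Theorem 2.6, the matrices $A_k$ are uniformly comparable and the path has finite length. The gradients tend to zero, with $\gamma_{k+1}=o(\gamma_k)$. The limit is thus the minimizer, and the rate follows because its Hessian is nonsingular. □

## 4. Sharpness of the Radius

In both examples the variables are $(x,z)\in R^m\times R^t$, the constraints are $z=0$, and $f$ depends only on $x$. The basis $Z$ consists of an orthogonal matrix $Q(x)$ above a zero block. We start with $z=0$, so $z$ plays no further part and any $t\ge0$ is allowed. The solution is $x^*=0$.

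The first example concerns small initial matrices. For $\beta\le1$, $R(\beta I)$ equals $\beta^m$ for BFGS and $\beta^{(m+1)/2}$ for DFP.

**Theorem 4.1**

For every $m\ge1$ there are a $C^\infty$ problem satisfying (A1)–(A4), with constant $Z$, and a constant $K$ with the following property. For either update and every sufficiently small $\beta>0$, the run with $B_0=\beta I$ fails to converge to $x^*$ from some $x^0$ with $\|x^0-x^*\|\le KR(\beta I)$.

*Proof:* Let $Q=I$ and $A=\operatorname{diag}(1,2,\dots,m)$. We first study the quadratic $\frac12x^TAx$, on which the iteration is (2.2) with $g=A^{1/2}x$. All estimates refer to $\beta\to0$, with constants depending on $m$.

Let $\mu_l$ be the eigenvalues of $X$, let $d_l$ be the components of $d$ in an orthonormal basis of eigenvectors, and put

$$F(\tau)=\sum_l\frac{d_l^2}{\mu_l-\tau}.$$

By (2.3), $\det(X'-\tau I)=\det(X-\tau I)F(\tau)/\sigma^2$. If $F(\tau)=0$ and $\tau$ is not an eigenvalue of $X$, then $v=(X-\tau I)^{-1}d$ satisfies $v\perp d$, $X_+v=\tau v$ and $\|v\|^2=F'(\tau)$. Moreover, $v^Tg_+=v^Tg$ equals $-a/\tau$ for BFGS and $\sigma^2$ for DFP. So the component of $d_+$ along $v$ has modulus

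$$\frac{a}{\sqrt{F'(\tau)}}\quad\text{(BFGS)},\qquad\frac{\sigma^2}{\tau\sqrt{F'(\tau)}}\quad\text{(DFP)}. \tag{4.1}$$

Put $\alpha=\beta$ for BFGS and $\alpha=\beta^{1/2}$ for DFP. Call an eigenvalue *settled* if it is $\asymp1$, and *active* otherwise. We use two kinds of state.

- In $\mathrm I_j(Y)$ there are $j-1$ settled eigenvalues, and the active ones are $\mu_j,\dots,\mu_m$. The settled part of $d$ has norm $O(\alpha Y)$.
- In $\mathrm{II}_j(Y)$ there are $j$ settled eigenvalues, and the active ones are $\mu_{j+1},\dots,\mu_m$. The settled part of $d$ has norm $\asymp Y$.

In both kinds we require the following of the active indices $l$.

- For BFGS, the $\mu_l$ increase with $l$, they and their differences are $\asymp1/\beta$, and $|d_l|\asymp Y$.
- For DFP, the $\mu_l$ decrease with $l$, they and their differences are $\asymp\beta$, and $|d_l|\asymp\alpha^{l-j}Y$.

Thus $\sigma\asymp Y$ and $\|g_+\|=O(Y)$ in both kinds. In $\mathrm I_j(Y)$ we have $\|g\|=O(\alpha Y)$ and $a\asymp\beta Y^2$. In $\mathrm{II}_j(Y)$ we have $\|g\|\asymp Y$ and $a\asymp Y^2$. We claim that one step gives

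$$\mathrm I_j(Y)\to\mathrm{II}_j(Y)\quad(j\le m),\qquad\mathrm{II}_j(Y)\to\mathrm I_{j+1}(Y/\alpha)\quad(j<m). \tag{4.2}$$

*The settled part.* From $\mathrm{II}_j$, interlacing gives $j-1$ settled eigenvalues of $X'$. From $\mathrm I_j$ with $j\ge2$, let $\mu_*$ be the settled eigenvalue nearest the active ones. At $\tau=2\mu_*$ for BFGS, or $\tau=\mu_*/2$ for DFP, the active terms of $F$ dominate. Since $F$ increases between its poles, $X'$ has no eigenvalue between this $\tau$ and $\mu_j$, endpoints included. So again $X'$ has $j-1$ settled eigenvalues.

Together with $1$, these give $j$ settled eigenvalues of $X_+$. The settled part of $d_+$ is $O(\|g_+\|)=O(Y)$. From $\mathrm I_j$ it is $\asymp Y$, because its component along $u$ is $a/\sigma-\sigma$. It remains to find $m-j$ active eigenvalues of $X_+$.

*The active part for BFGS.* There is a zero of $F$ between any two consecutive active eigenvalues. In $\mathrm{II}_j$ there is one more, between the settled eigenvalues and $\mu_{j+1}$. This gives $m-j$ zeros in each case. Each lies at distance $\asymp1/\beta$ from the eigenvalues of $X$, since otherwise the nearest active term, or the settled terms together, would dominate all the others. Hence $F'\asymp\beta^2Y^2$ at each zero. By (4.1), the new components are $\asymp Y$ from $\mathrm I_j$ and $\asymp Y/\beta$ from $\mathrm{II}_j$.

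*The active part for DFP.* For $l>j$, write $F(\tau)=d_l^2/(\mu_l-\tau)+F_l(\tau)$.

In $\mathrm I_j$, within a small fixed multiple of $\beta$ from $\mu_l$, the term with index $j$ dominates $F_l$. So $F_l$ is positive and $\asymp Y^2/\beta$ there. Hence there is a zero $\tau_l$ with

$$\tau_l-\mu_l\asymp\beta^{l-j+1},\qquad F'(\tau_l)\asymp Y^2\beta^{-(l-j+2)}.$$

By (4.1), the new component is $\asymp\alpha^{l-j}Y$.

In $\mathrm{II}_j$, the settled terms of $F_l$ are positive with sum $\asymp Y^2$. For $l>j+1$ the term with index $j+1$ is also positive and $\asymp Y^2$. All other terms are $O(\beta Y^2)$. This holds within a small multiple of $\beta$ from $\mu_l$ and, when $l=j+1$, on the whole interval from $\mu_{j+1}$ to half the least settled eigenvalue. Hence there is a zero $\tau_l$ with

$$\tau_l-\mu_l\asymp\beta^{l-j},\qquad F'(\tau_l)\asymp Y^2\beta^{-(l-j)}.$$

The new component is $\asymp\alpha^{l-j-1}(Y/\alpha)$. In both cases the $\tau_l$ and their differences are $\asymp\beta$. This proves (4.2).

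Start from $g=(1,\dots,1)^T$ for BFGS and from $g=(1,\alpha,\dots,\alpha^{m-1})^T$ for DFP. This is a state $\mathrm I_1(1/\beta)$. By (4.2), iterate $2m-1$ has

$$\|g\|\asymp\beta^{-1}\alpha^{1-m}=1/R(\beta I),$$

and all earlier iterates are smaller by a factor $O(\alpha)$. Rescale $x^0$ so that $\|A^{1/2}x^{2m-1}\|=3$. Then $\|x^0\|\le KR(\beta I)$, and $\|A^{1/2}x^k\|<1$ for $k<2m-1$.

Finally, take $f(x)=\varphi(x^TAx)$, where $\varphi$ is smooth, equals $\tau/2$ for $\tau\le1$, and is constant for $\tau\ge4$. The run on $f$ agrees with the quadratic run up to $x^{2m-1}$. There $\nabla f=0$, and the iterates never move again. □

The second example concerns large initial matrices. Powell [1986] showed that unit-step DFP can correct a large eigenvalue very slowly on a quadratic in two variables. Liu, Wang, Wen, Yuan and Zhang [2026] obtained nonconvergence by perturbing an objective along a spiral, at the price of a Hessian that is not Lipschitz. We use a spiral and a separation estimate of the same kind as theirs. Our objective remains quadratic, and it is the rotation of $Z$ that makes the large eigenvalue grow.

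**Theorem 4.2**

For every $m\ge2$ there are a problem satisfying (A1)–(A4), with strictly convex quadratic objective on the feasible set, linear constraints and a nonconstant Lipschitz basis $Z$, and a constant $K$ with the following property. There are starting pairs with $B_0\succeq I$, with $\|B_0\|$ arbitrarily large, and with

$$\|x^0-x^*\|\le K\|B_0\|^{-1/2},$$

for which the DFP iterates stay bounded away from $x^*$.

*Proof:* It suffices to treat $m=2$, since further coordinates can be adjoined and left at zero. Let

$$f=\tfrac12x^TAx,\qquad A=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q(x)=e^{\theta(x)J}.$$

We first choose the values $\theta_k=\theta(x^k)$ along a run, and then extend them to a Lipschitz function.

Put $\xi_k=A^{1/2}x^k$, $M_k=A^{-1/2}Q_kB_kQ_k^TA^{-1/2}$ and $N=A^{-1/2}JA^{1/2}$. With $u$ the unit vector along $M^{-1}\xi$, one iteration is

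$$\xi_+=\xi-M^{-1}\xi,\qquad M_+=e^{\phi N}(PMP+uu^T)e^{\phi N^T},\qquad\phi=\theta_+-\theta. \tag{4.3}$$

For $v=v(\psi)=(\cos\psi,\sin\psi)^T$, define

$$U(\psi)=v^TNv=-\tfrac34\sin2\psi,\qquad V(\psi)=(Jv)^TNv\in[\tfrac12,2],\qquad W(\psi)=\tfrac38\cos2\psi.$$

Then $W'=U$. Suppose that a symmetric matrix has eigenvalues $\lambda\gg\mu\asymp1$ and leading eigenvector $v(\psi)$. Under the congruence by $e^{\phi N}$, differentiation gives

$$\frac{d\log\lambda}{d\phi}=2U,\qquad\frac{d\log\mu}{d\phi}=-2U,\qquad\frac{d\psi}{d\phi}=\frac{\lambda V+\mu\,v^TNJv}{\lambda-\mu}=V+O(1/\lambda). \tag{4.4}$$

All implied constants below are absolute. Fix a large constant $K_*$, and let $\epsilon>0$ be small. We maintain the following description: $M_k$ has eigenvalues $\lambda_k=\vartheta_k^{-2}$ and $\mu_k$, its leading eigenvector is $v(\psi_k)$, and

$$\xi_k=r_kv(\psi_k-p_k),\qquad\theta_k=\epsilon[W(\psi_k)-2p_k], \tag{4.5}$$

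$$\tfrac12\le p_k/\vartheta_k\le2,\qquad|\mu_k-1|\le\vartheta_k,\qquad\vartheta_k\le2\vartheta_0. \tag{4.6}$$

Start with $\psi_0=0$, $\mu_0=1$, $r_0=\epsilon$ and $p_0=\vartheta_0=\epsilon/K_*$. Then $B_0\succeq I$ and $\lambda_0\le\|B_0\|\le4\lambda_0$, so $\|x^0\|\le2K_*\|B_0\|^{-1/2}$.

*Part 1: one step.* Drop the index $k$. In the basis $v(\psi),Jv(\psi)$,

$$M^{-1}\xi=r\big(\vartheta^2\cos p,\ -\mu^{-1}\sin p\big),\qquad\xi_+=r\big((1-\vartheta^2)\cos p,\ -(1-\mu^{-1})\sin p\big).$$

Hence $\xi_+$ has polar angle $\psi+O(\vartheta^2)$, and

$$\log(r/r_+)\asymp\vartheta^2. \tag{4.7}$$

The vector $u$ is orthogonal to $v(\psi+\tau)$, where $\tan\tau=\mu\vartheta^2/\tan p$. Thus $\tau=\vartheta^2/p+O(\vartheta^2)$. The matrix $PMP+uu^T$ has eigenvalues $\lambda(1+O(\vartheta^2))$ and $1$, with leading eigenvector $v(\psi+\tau)$.

Now $\psi_+$ and $p_+$ are functions of $\phi$, and (4.5) requires

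$$\phi=\epsilon[W(\psi_+)-W(\psi)-2(p_+-p)].$$

By (4.4), the right side has Lipschitz constant $O(\epsilon)$ on $|\phi|\le1$. Its value at $\phi=0$ is $O(\epsilon\vartheta)$. So there is a solution $\phi=O(\epsilon\vartheta)$. With $U$ and $V$ evaluated at $\psi$, it satisfies

$$\psi_+-\psi=p_++O(\vartheta^2),\qquad p_+=\tau+V\phi+O(\vartheta^2),\qquad\phi=\epsilon[Up_+-2(p_+-p)]+O(\vartheta^2), \tag{4.8}$$

$$\log(\lambda_+/\lambda)=2U\phi+O(\vartheta^2),\qquad\mu_+=1+O(\epsilon\vartheta). \tag{4.9}$$

In particular $|\mu_+-1|\le\vartheta_+$. For $q=p/\vartheta$, these relations give

$$q_+=\frac{1/q+2\epsilon Vq}{1+\epsilon V(2-U)}+O(\vartheta).$$

For small $\epsilon$, the numerator decreases on $\frac12\le q\le2$. Since $|U|\le\frac34$, the fraction lies between

$$\frac{1/2+4\epsilon V}{1+11\epsilon V/4}\ge\frac12+\frac\epsilon2\qquad\text{and}\qquad\frac{2+\epsilon V}{1+5\epsilon V/4}\le2-\frac\epsilon2.$$

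As $\vartheta\le2\epsilon/K_*$, a large $K_*$ ensures $\frac12\le q_+\le2$. It also follows that $\psi_+-\psi\asymp\vartheta$.

*Part 2: growth of the eigenvalue.* By (4.8) and (4.9),

$$\log(\lambda_{i+1}/\lambda_i)=2\epsilon U(\psi_i)^2(\psi_{i+1}-\psi_i)-4\epsilon U(\psi_i)(p_{i+1}-p_i)+O(\vartheta_i^2).$$

Sum over $j\le i<k$, and put $\Psi=\psi_k-\psi_j$. The first terms form a Riemann sum for $2\epsilon\int U^2$, with error $O(\sum\vartheta_i^2)$, and $U^2$ has mean $9/32$. Summation by parts bounds the sum of the second terms by $O(\epsilon+\sum\vartheta_i^2)$. Also $\sum\vartheta_i^2=O(\vartheta_0\Psi)$. Therefore

$$\log(\lambda_k/\lambda_j)=\big[\tfrac9{16}+O(1/K_*)\big]\epsilon\Psi+O(\epsilon).$$

For large $K_*$ and small $\epsilon$, this gives

$$\tfrac12\vartheta_je^{-\epsilon\Psi/2}\le\vartheta_k\le2\vartheta_je^{-\epsilon\Psi/4}. \tag{4.10}$$

The derivation uses the last condition of (4.6) only for indices below $k$. So (4.10), with $j=0$, completes the induction. By (4.7) and (4.10),

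$$\log(r_0/r_k)\le K\sum_i\vartheta_i(\psi_{i+1}-\psi_i)\le K\vartheta_0\int_0^\infty e^{-\epsilon\psi/4}d\psi\le K/K_*.$$

Hence $\epsilon/2\le r_k\le\epsilon$ for all $k$, if $K_*$ is large.

*Part 3: the basis.* The polar angles $\alpha_k=\psi_k-p_k$ satisfy $\alpha_{k+1}-\alpha_k=p_k+O(\vartheta_k^2)\asymp\vartheta_k$. We claim that

$$\|\xi_k-\xi_j\|\ge\epsilon\vartheta_j/K\qquad(j<k). \tag{4.11}$$

If $\alpha_k-\alpha_j\le\pi$, the angular separation gives this. Otherwise, consider the steps of the first half turn after $j$. By (4.10) they have $\vartheta_i\asymp\vartheta_j$, and their $\vartheta_i$ have sum $\asymp1$. Then (4.7) gives $\log(r_j/r_k)\ge\vartheta_j/K$, which proves (4.11).

By (4.5), $\theta_k=\epsilon W(\alpha_k)+O(\epsilon\vartheta_k)$. The first term is a Lipschitz function of $\xi_k$ on the annulus $\epsilon/2\le\|\xi\|\le\epsilon$. The second is controlled by (4.11) and $\vartheta_k\le2\vartheta_j$. Thus

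$$|\theta_k-\theta_j|\le K\|\xi_k-\xi_j\|,$$

with $K$ independent of $\epsilon$.

Carry out the construction for $\epsilon=4^{-l}$ and all large integers $l$. Each run has $|\theta_k|\le\epsilon$ and lies at distance at least $\epsilon/4$ from all runs with larger $l$. So the prescribed values define a Lipschitz function on the union of the runs. A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space (McShane [1934]). With this extension as $\theta$, every run constructed above is a run of algorithm (3.1)–(3.3). □

By Theorem 3.3, BFGS converges on the same problem from all but finitely many of these starting pairs.

## 5. Conclusions

Under the assumptions (A1)–(A4), the Coleman–Conn method needs no accurate initial matrix. It is locally 2-step Q-superlinearly convergent for every positive definite $B_0$, with unit steps and no safeguards. The two updates, which behave alike when $B_0$ is near $H_*$, have different worst-case regions of convergence. Overestimates of curvature do not shrink the BFGS radius, whereas they can shrink the DFP radius like $\|B_0\|^{-1/2}$. For small multiples of the identity and $m\ge2$, the DFP radius is the larger one.

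Several questions remain. We have not tracked the dependence of the constants on $m$. Sharpness is proved for the families in section 4, and we do not claim that the DFP radius is optimal when $B_0$ has both very small and very large eigenvalues. Finally, Theorem 4.2 relies on a rotating basis, so it does not decide whether the factor $\|B_0\|^{-1/2}$ is needed when $Z$ is constant.
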